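\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\e{\mathrm{e}}
\newcommand\la{\lambda}
\newcommand\eps{\epsilon}
\newcommand\Y{\mathcal{Y}}
\newcommand\G{\mathcal{G}}
\newcommand\HH{\mathcal{H}}
\newcommand\OO{\mathcal{O}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Fast Liquidity Freezes and Their Mean-Variance Equivalence with Price Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study a HARA investor who consumes out of cash, neither borrows nor sells short, and cannot trade a stock while it is frozen. If prices are continuous and the freezes and bounded market coefficients follow a fast stationary ergodic environment, her value converges to a Merton value. The effective Sharpe ratio solves a stationary mean-variance problem. We then ask when this problem, without position limits, is one of trading under linear price impact. For one stock with constant volatility and freezes independent of the return signal, some impact model gives the same value for every signal if and only if the trading times are regenerative. Two-state Markov freezes correspond exactly to the Obizhaeva-Wang model. Conversely, every locally integrable impact kernel $G$ that decays to zero with $-G'$ log-convex, including the power laws, comes from a unique law of freezes. For correlated stocks with independent Poisson trading times, the equivalent impact is instantaneous and diagonal.
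\end{abstract}
\maketitle

\section{Introduction}
The agent of Merton (1971) can trade any quantity at any time. Two literatures on illiquidity have grown from giving up one half of this assumption. In the first, the obstacle is quantity, since orders move the price. The impact may vanish at once, decay exponentially (Obizhaeva and Wang, 2013), or decay as a power of time (Bouchaud et al., 2004; Gatheral, 2010). Portfolio choice in such markets is usually studied with a mean-variance criterion and a return signal (G\^arleanu and Pedersen, 2016; Abi Jaber et al., 2024).

In the second literature the obstacle is time. Trading is free, but possible only at random dates (Rogers and Zane, 2002; Ang et al., 2014; Gassiat et al., 2014) or outside random \emph{freezes} (Diesinger et al., 2010; Ludkovski and Shen, 2013). Gang and Choi (2024) combine random dates with proportional costs and expand the value when both frictions are small.

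Our starting point is Ludkovski and Min (2010), where one stock is frozen according to a two-state Markov chain and consumption is paid from cash. By a formal expansion they find that fast switching acts as a change of the Sharpe ratio in Merton's formulas. They point out that this singular perturbation is unusual, because the control is switched off in one regime. Two questions follow. What is the effective Sharpe ratio for general freezes? And is the loss it measures really of a different kind from the loss caused by price impact?

Theorem \ref{thm:hom} answers the first question for HARA utility, continuous prices and bounded coefficients. It allows any number of stocks, frozen at different times, in any stationary ergodic environment independent of the Brownian noise. Freezes may be announced or not, may have heavy-tailed durations, and may be triggered by the drift or the volatility. The limit is a Merton value determined by a stationary mean-variance problem.

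Our main results concern the second question. They apply to this mean-variance problem with constant covariance, no position limits, and freezes independent of the return signal.
\begin{itemize}
\item For one stock, a freeze mechanism has the same value as some linear impact model, for all signals at once, if and only if it is regenerative. The optimal position under impact is then the optimal position under freezes, averaged over the freezes (Theorem \ref{thm:equiv}).
\item The two-state chain with rates $\la_{01},\la_{10}$ is exactly the Obizhaeva-Wang model with resilience $\la_{01}+\la_{10}$. If the freezes instead have any law with finite variance, the kernel is still explicit (Proposition \ref{prop:kernel}).
\item Every locally integrable kernel $G$ that decays to zero with $-G'$ log-convex is produced by freezes, with or without an instantaneous component. The time since the last trade has the law of the supremum of a L\'evy process (Theorem \ref{thm:inverse}). The kernel $t^{-\beta}$, $0<\beta<1$, corresponds to trading times of Hausdorff dimension $(1-\beta)/2$.
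\item Correlated stocks with independent Poisson trading times are equivalent to a G\^arleanu-Pedersen market without cross-impact. Its coefficients solve a matrix scaling equation (Theorem \ref{thm:multi}).
\end{itemize}

The closest earlier result known to us comes from macroeconomics. Rotemberg (1987) observed that the Poisson price revisions of Calvo (1983) give the same aggregate dynamics as a quadratic adjustment cost. This is the one-stock Poisson case of our correspondence. For other revision laws, the rule of averaging forecasts over the holding period is standard. Auclert et al.\ (2024) use the resulting product structure to compare pricing models, and our rank-one test is related to it. Solving stationary quadratic problems by spectral factorization is classical (Whittle, 1963). We know of no earlier identification of freezes with \emph{transient} impact, in either direction. The tools from fluctuation theory are credited in Section \ref{sec:inverse}.

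Section \ref{sec:market} sets up the market and Section \ref{sec:hom} gives its homogenized limit. Section \ref{sec:impact} proves the equivalence for one stock and Section \ref{sec:multi} treats several stocks. Examples are in Section \ref{sec:ex}, and Section \ref{sec:concl} concludes. The Appendix proves the limit theorem.

\section{Market with Stationary Liquidity}\label{sec:market}
An \emph{environment} is a probability space with a jointly measurable group $(\Theta_t)_{t\in\R}$ of measure-preserving shifts and a $\sigma$-field $\Y$, the information available just before time $0$. For a random variable $\xi$ we write $\xi_t=\xi\circ\Theta_t$. We assume that nothing is forgotten:
\begin{equation}\label{eq:recall}
(u,\omega)\mapsto\Theta_{-u}\omega\quad\text{is measurable from }\mathcal B([0,\infty))\otimes\Y\text{ to }\Y .
\end{equation}
The typical case is a path space, with $\Y$ generated by the coordinates at negative times.

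Stock $j\in\{1,\dots,d\}$ can be traded on a random closed set $\OO^j\subset\R$ that is unbounded in both directions. The intervals of its complement are the freezes. We require that $\OO^j\circ\Theta_t=\OO^j-t$ and that $\OO^j\cap(-\infty,0)$ be $\Y$-measurable. Define
\[
A^j=-\sup\bigl(\OO^j\cap(-\infty,0]\bigr),\qquad
\Theta^j_*\omega=\Theta_{-A^j(\omega)}\omega,\qquad
\HH^j=(\Theta^j_*)^{-1}\Y .
\]
Thus $A^j$ is the \emph{age} of the current position in stock $j$, and $\HH^j$ is what the agent knew when she chose it. A variable is $\HH^j$-measurable exactly when it equals $y\circ\Theta^j_*$ for some $\Y$-measurable $y$. We drop the index when $d=1$.

\subsection{Wealth Dynamics}
Let $\mu\in\R^d$ and $\sigma\in\R^{d\times d}$ be bounded and $\Y$-measurable, with $|\mu^j|\le\bar\mu$, and put $\Sigma=\sigma\sigma^\top$. Let $W$ be a Brownian motion independent of the environment. The environment runs at speed $1/\eps$, cash earns the rate $r$, and
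\[
dS^j_t/S^j_t=(r+\mu^j_{t/\eps})\,dt+(\sigma_{t/\eps}\,dW_t)^j .
\]
The agent's filtration is the usual augmentation of the one generated by $W$ and $\Theta_{t/\eps}^{-1}\Y$.

An \emph{order process} has the form $h_t=h(t,W,\Theta_{t/\eps}\omega)$ and vanishes for $t<0$. Here $h$ is measurable for the product of the predictable $\sigma$-field of $W$ with $\Y$. By \eqref{eq:recall} and a monotone class argument, every predictable process is indistinguishable from an order process.

Let $t^j=t-\eps A^j_{t/\eps}$ be the last trading time of stock $j$. Given order processes $h^j$, the agent holds $h^j_{t^j}$ shares, worth $\phi^j_t=h^j_{t^j}S^j_t$. With a progressively measurable consumption rate $c\ge0$, her wealth follows
\[
dX_t=(rX_t-c_t)\,dt+\phi_t\cdot(\mu_{t/\eps}\,dt+\sigma_{t/\eps}\,dW_t),\qquad X_0=x>0 .
\]
A strategy is admissible if $\phi^j_t\ge0$ and $\sum_j\phi^j_t\le X_t$ for almost every $t$. The second condition keeps cash nonnegative, so frozen holdings cannot pay for consumption.

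\subsection{Consumption on Infinite Horizon}
Fix $\gamma<1$ and write $R=1-\gamma$. Let $u(c)=c^\gamma/\gamma$, or $u(c)=\log c$ if $\gamma=0$. Assume $\rho>\max\{0,\gamma r,\gamma(r+\bar\mu)\}$. The value function is
\[
V^\eps(x)=\sup\E\int_0^\infty\e^{-\rho t}u(c_t)\,dt ,
\]
with the supremum over admissible strategies. As a benchmark, put
\[
q(H)=\frac{\rho-\gamma(r+H)}{R},\qquad
\hat V(x;H)=\int_0^\infty\e^{-\rho t}u\bigl(q(H)\,x\,\e^{(r+H-q(H))t}\bigr)\,dt ,
\]
whenever $q(H)>0$. Merton's value in a frictionless market with Sharpe ratio $\theta$ is $\hat V(x;\theta^2/2R)$.

\section{Homogenized Limit}\label{sec:hom}
\begin{thm}\label{thm:hom}
Suppose that the environment is ergodic, and let
\begin{equation}\label{eq:cell}
H=\max\Bigl\{\E\bigl[\pi\cdot\mu-\tfrac R2\pi^\top\Sigma\pi\bigr]:\ \pi^j\text{ is }\HH^j\text{-measurable},\ \pi^j\ge0,\ \textstyle\sum_j\pi^j\le1\Bigr\}.
\end{equation}
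Then $V^\eps(x)\to\hat V(x;H)$ as $\eps\to0$. The limit is the Merton value with $\theta_{hom}^2=2RH$.
\end{thm}

The proof is in the Appendix. Problem \eqref{eq:cell} is a team problem in the sense of Radner (1962): each stock is run by a manager whose information stops at its last trade. For one stock, if the position limits do not bind,
\begin{equation}\label{eq:one}
\theta_{hom}^2=\E\left[\frac{\E[\mu\mid\HH]^2}{\E[\sigma^2\mid\HH]}\right].
\end{equation}
One first averages the coefficients over what was unknown at the last trade, and then averages the squared Sharpe ratios. Without freezes $\HH=\Y$, and only the second average remains, as in B\"auerle and Rieder (2004).

\begin{rem}
Take the model of Ludkovski and Min (2010) without price jumps. The stock has drift $\mu_0$ and volatility $\sigma_0$ when liquid, and drift $\alpha$ and no volatility when frozen. The current regime is independent of $\HH$, by the Markov property in reversed time. With $\bar\la=\la_{10}/(\la_{01}+\la_{10})$, formula \eqref{eq:one} gives
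\[
\theta_{hom}^2=\bar\la\,\sigma_0^{-2}\bigl(\mu_0-r+\tfrac{\la_{01}}{\la_{10}}(\alpha-r)\bigr)^2 .
\]
This confirms their value for log utility. Their expression for power utility divides the term in $\alpha-r$ by $\gamma$. Theorem \ref{thm:hom} shows that this factor should be absent.
\end{rem}

\section{Freezes and Price Impact}\label{sec:impact}
We now take one stock with constant volatility and remove the position limits from \eqref{eq:cell}. We choose units so that $R\sigma^2=1$. In other units, all impact coefficients below are multiplied by $R\sigma^2$.

\subsection{Two Mean-Variance Problems}
A \emph{mechanism} is an environment with one trading set. A \emph{signal} is a second environment, with shifts $\Theta'$ and information $\G$, together with an excess return $\mu\in L^2(\G)$. The two are independent: we work on their product, with information $\Y\otimes\G$. Neither needs to be ergodic. The value under freezes is
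\[
J(\mu)=\sup\bigl\{\E[\pi\mu-\tfrac12\pi^2]:\ \pi=y(\Theta_*\omega,\Theta'_{-A}\omega')\in L^2,\ y\text{ is }\Y\otimes\G\text{-measurable}\bigr\}.
\]

Under price impact the agent may hold any stationary position $\pi\in L^2(\G)$. Let $F_\pi$ be its spectral measure, so that $\E[\pi_t\pi]=\int\e^{iwt}F_\pi(dw)$. Trading at speed $\dot\pi$ displaces the price by $\frac\Lambda2\dot\pi_t+\int_{-\infty}^tG(t-s)\dot\pi_s\,ds$. For differentiable $\pi$ and integrable $G$, the expected cost per unit time is $\frac12\int\psi\,dF_\pi$, where
\begin{equation}\label{eq:symbol}
\psi(w)=\Lambda w^2+2w^2\int_0^\infty G(t)\cos(wt)\,dt,\qquad\psi(0)=0 .
\end{equation}
We take $\frac12\int\psi\,dF_\pi$ as the cost for all $\pi$, and allow the integral in \eqref{eq:symbol} to be improper. More generally, an \emph{impact model} is any even Borel function $\psi:\R\to[0,\infty]$. Its value is
\[
J_\psi(\mu)=\sup_{\pi\in L^2(\G)}\Bigl\{\E[\pi\mu-\tfrac12\pi^2]-\tfrac12\int\psi\,dF_\pi\Bigr\}.
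\]
A mechanism and an impact model are \emph{equivalent} if $J(\mu)=J_\psi(\mu)$ for every signal.

We call a mechanism \emph{regenerative} if $A$ is independent of $\HH=\Theta_*^{-1}\Y$. When $\Y$ is the past of $\OO$, this covers renewal trading times, and exponential liquid spells that alternate with i.i.d.\ freezes of finite mean. It fails for scheduled overnight closures, and for a chain whose liquid states have different freezing rates.

Let $a$ be the law of $A$, which we call the \emph{age law}. For $B\subset(0,\infty)$ and $h>0$ we have $\{A\in B+h\}\subset\{A_{-h}\in B\}$, so $a(B+h)\le a(B)$. The distribution function of $A$ is therefore concave on $(0,\infty)$, that is,
\begin{equation}\label{eq:age}
a(ds)=\bar\la\,\delta_0(ds)+N(s)\,ds,\qquad N\text{ nonincreasing}.
\end{equation}
Here $\bar\la$ is the fraction of time that the market is open, and $N(s)$ is the frequency of freezes longer than $s$. Write $N(s)=\nu(s,\infty)$ and $\hat a(z)=\E\e^{-zA}$. For $\Re z\ge0$,
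\begin{equation}\label{eq:Phi}
\Phi(z):=z\hat a(z)=\bar\la z+\int_0^\infty(1-\e^{-zs})\,\nu(ds).
\end{equation}

\begin{thm}\label{thm:equiv}
Consider a mechanism with age law $a$. Put
\[
\psi_a(w)=\frac1{|\hat a(iw)|^2}-1,\qquad \tilde\mu=\int_{[0,\infty)}\E[\mu_s\mid\G]\,a(ds).
\]
\begin{enumerate}
\item[(i)] For every signal, $J_{\psi_a}(\mu)=\frac12\E\tilde\mu^2\le J(\mu)$. The optimal position under $\psi_a$ is $\pi^{imp}=\int\tilde\mu_{-s}\,a(ds)$.
\item[(ii)] A regenerative mechanism is equivalent to $\psi_a$. Its optimal position is $\tilde\mu_{-A}$, whose conditional mean given the signal is $\pi^{imp}$.
\item[(iii)] If the mechanism is equivalent to some impact model $\psi$, then it is regenerative and $\psi=\psi_a$ almost everywhere. Moreover, $\psi$ determines $a$.
\end{enumerate}
\end{thm}

The economic reason is as follows. To move her average position quickly, the agent must trade heavily in the scenarios where the market happens to be open. This spreads her positions across scenarios, and she pays for the spread through risk. For orders that depend on the signal only, that payment is $\frac12\int\psi_a\,dF$, where $F$ is the spectral measure of the average position.

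\begin{proof}
Let $U_t\xi=\xi\circ\Theta'_t$ be the unitary group of the signal. Functions of the frequency $w$ act on $L^2$ by the spectral theorem. In particular, $\hat a(iw)$ acts as $\int U_{-s}\,a(ds)$.

{\it Step 1: the value under freezes.} Fix $\omega$ and apply the shift $\Theta'_{A(\omega)}$. This gives
\[
\E[\pi\mu-\tfrac12\pi^2]=\E\bigl[\langle y(\Theta_*\omega,\cdot),U_A\mu\rangle-\tfrac12\|y(\Theta_*\omega,\cdot)\|^2\bigr].
\]
Here $y(\Theta_*\omega,\cdot)$ ranges over all square-integrable $\HH$-measurable variables with values in $L^2(\G)$. Let $a_\HH$ be the conditional law of $A$ given $\HH$. Conditioning on $\HH$ and completing the square, we get
\begin{equation}\label{eq:J}
J(\mu)=\tfrac12\,\E\Bigl\|\int\E[\mu_s\mid\G]\,a_\HH(ds)\Bigr\|^2 ,
\end{equation}
and the optimal $y$ is the integral inside the norm. By Jensen's inequality $J(\mu)\ge\frac12\E\tilde\mu^2$. For a regenerative mechanism $a_\HH=a$, so equality holds and $y=\tilde\mu$.

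{\it Step 2: the value under $\psi_a$.} Let $\pi\in L^2(\G)$ have finite cost, so that $\int|\hat a(iw)|^{-2}dF_\pi<\infty$. Set $y=\hat a(iw)^{-1}\pi$. We claim that $y\in L^2(\G)$. From \eqref{eq:Phi}, for $\delta>0$,
\[
\Re\Phi(\delta+iw)\ge\Phi(\delta)\ge|\Phi(\delta+iw)-\Phi(iw)| .
\]
Hence $|\Phi(iw)|\le2|\Phi(\delta+iw)|$, and for $0<\delta<1$,
\begin{equation}\label{eq:dom}
\frac1{|\hat a(\delta+iw)|}\le\frac{|w|+\delta}{|\Phi(\delta+iw)|}\le\frac2{|\hat a(iw)|}+\frac1{\hat a(1)} .
\end{equation}
Let $m_\delta(z)=\hat a(z+\delta)^{-1}(1+\delta z)^{-2}$. On $\Re z>-\delta/2$ it is analytic and bounded in modulus by $|z+\delta|\,|1+\delta z|^{-2}/\Phi(\delta/2)$, so it lies in the Hardy space $H^2$ of this half-plane. It is therefore the Laplace transform of a real $f_\delta$ with $\e^{\delta t/2}f_\delta\in L^2(\R_+)$. In particular $f_\delta$ is integrable, and
\[
m_\delta(iw)\pi=\int_0^\infty f_\delta(s)\pi_{-s}\,ds\in L^2(\G).
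\]
By \eqref{eq:dom} and dominated convergence in $L^2(F_\pi)$, these variables tend to $y$ as $\delta\to0$. This proves the claim.

Now $\pi=\int y_{-s}\,a(ds)$, so $\E[\pi\mu]=\E[y\tilde\mu]$. Also $\int(1+\psi_a)\,dF_\pi=\E y^2$. The objective thus equals $\E[y\tilde\mu-\frac12y^2]\le\frac12\E\tilde\mu^2$. The position $\pi^{imp}=\hat a(iw)\tilde\mu$ attains this bound, because $\E[\pi^{imp}\mu]=\E\tilde\mu^2$ and $\int(1+\psi_a)\,dF_{\pi^{imp}}\le\E\tilde\mu^2$. With Step 1, this proves (i) and (ii).

{\it Step 3: necessity.} Suppose that $J=J_\psi$. Let $W'$ be a two-sided Brownian motion and $\G$ its past. For $f\in L^2(\R_+)$ write $I(f)=\int_{-\infty}^0f(-s)\,dW'_s$. Given $\varphi\in C_c^\infty(\R)$ and $\tau\in\R$, consider the signal $\mu=I(\varphi(\tau+\cdot))$. By \eqref{eq:J},
\begin{equation}\label{eq:testJ}
2J(\mu)=\int_\tau^\infty\E\Bigl(\int\varphi(t+s)\,a_\HH(ds)\Bigr)^2dt .
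\end{equation}

Projection on the first Wiener chaos commutes with $U_t$, preserves $L^2(\G)$ and $\E[\pi\mu]$, and decreases $F_\pi$. In computing $J_\psi(\mu)$ we may therefore take $\pi=I(f)$, whose spectral density is $|\hat f(iw)|^2/2\pi$. Since \eqref{eq:testJ} is positive for some $\varphi$ and $\tau$, some $f\ne0$ has finite cost. For this $f$,
\[
0\le\log(1+\psi)\le(1+\psi)|\hat f|^2-2\log|\hat f| ,
\]
so $\log(1+\psi)$ is integrable against $dw/(1+w^2)$.

We use two facts on Hardy spaces (Duren, 1970). There is an outer function $\chi$ on the right half-plane, real on the real axis, with $|\chi(iw)|^2=1/(1+\psi(w))$ a.e. And if $\hat f\in H^2$ and $\hat f/\chi$ has square-integrable boundary values, then $\hat f/\chi\in H^2$. Let $C$ be the Fourier multiplier $\chi(iw)$ on $L^2(\R)$. The positions of finite cost are then given by $f=Cv$ with $v\in L^2(\R_+)$, and the objective is $\langle Cv,\varphi(\tau+\cdot)\rangle-\frac12\|v\|^2$. Hence
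\begin{equation}\label{eq:testI}
2J_\psi(\mu)=\int_\tau^\infty(C^*\varphi)(t)^2\,dt .
\end{equation}

The integrands in \eqref{eq:testJ} and \eqref{eq:testI} are continuous. Differentiating at $\tau=0$ gives
\[
\E\Bigl(\int\varphi\,da_\HH\Bigr)^2=\ell(\varphi)^2,\qquad\ell(\varphi):=(C^*\varphi)(0).
\]
Choose $\varphi_0$ with $\ell(\varphi_0)=1$ and put $\zeta=\int\varphi_0\,da_\HH$. Applying the identity to $\varphi-\ell(\varphi)\varphi_0$ shows that $\int\varphi\,da_\HH=\ell(\varphi)\zeta$ a.s. Taking $\varphi_n\uparrow1$ gives $\ell(\varphi_n)\zeta\to1$ a.s., so $\zeta$ is constant. Thus $a_\HH=a$, and the mechanism is regenerative. Finally $\zeta^2=1$, so $\ell(\varphi)=\pm\int\varphi\,da$. It follows that $|\chi|=|\hat a|$ a.e.\ on the imaginary axis, and that $\psi$ determines $a$.
\end{proof}

Since $\tilde\mu$ is an average of forecasts of $\mu$, it obeys any constant bounds that $\mu$ obeys. The position limits in \eqref{eq:cell} are then slack if they are slack without freezes. Theorems \ref{thm:hom} and \ref{thm:equiv} therefore combine as follows, in the original units.

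\begin{cor}
Let $d=1$ and let $\sigma>0$ be constant. Suppose that the environment is an ergodic product of a regenerative mechanism and a signal with $0\le\mu\le R\sigma^2$. Then $V^\eps(x)\to\hat V(x;H)$, where $H=\E\tilde\mu^2/(2R\sigma^2)$ is the optimal mean-variance rate under the impact model $R\sigma^2\psi_a$.
\end{cor}

\subsection{The Impact Kernel}
When the market is open for a positive fraction of the time, $\psi_a$ is a purely transient impact.

\begin{prop}\label{prop:kernel}
Suppose that $\bar\la>0$ and $\E A<\infty$. There is a bounded integrable function $k$ whose Laplace transform satisfies $1/\hat a(z)=1+z\hat k(z)$. The model $\psi_a$ has the form \eqref{eq:symbol} with $\Lambda=0$ and
\[
G(t)=\int_0^\infty\bigl(1+k(s)\bigr)k(s+t)\,ds .
\]
In particular, let liquid spells be exponential and let freezes be i.i.d.\ with finite variance. Then, with $p(t)=\PP(t\in\OO\mid0\in\OO)$,
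\begin{equation}\label{eq:kernel}
G(t)=\frac1{\bar\la^2}\int_0^\infty p(s)\bigl(p(s+t)-\bar\la\bigr)\,ds .
\end{equation}
\end{prop}

\begin{proof}
The function $\hat a=\bar\la+\hat N$ has no zero with $\Re z\ge0$. Indeed, $\hat a(0)=1$, and $\Re\Phi>0$ in the open half-plane. If $\Re\Phi(iw)=0$, then $\e^{-iws}=1$ for $\nu$-a.e.\ $s$, so $\Phi(iw)=i\bar\la w$. By the Paley-Wiener lemma (Gripenberg et al., 1990, Chapter 2), $1/\hat a$ is then the Laplace transform of a finite signed measure on $[0,\infty)$. Let $k$ be the convolution of this measure with $\PP(A>\cdot)$. It is bounded and integrable, and $z\hat k=(1-\hat a)/\hat a$. Therefore
\[
\psi_a(w)=2w\int_0^\infty k(t)\sin(wt)\,dt+w^2|\hat k(iw)|^2 .
\]
After an integration by parts, the first term is \eqref{eq:symbol} for the kernel $\int_t^\infty k$. The second is \eqref{eq:symbol} for the kernel $\int_0^\infty k(s)k(s+t)\,ds$.

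In the special case, let $\la_{01}$ be the freezing rate and $D$ a duration. Then $\Phi(z)=\bar\la\bigl(z+\la_{01}(1-\E\e^{-zD})\bigr)$. Conditioning on the first freeze gives $\hat p=\bar\la/\Phi$. The transform of $1+k$ is $1/\Phi$, so $1+k=p/\bar\la$ a.e.
\end{proof}

\subsection{From Impact to Freezes}\label{sec:inverse}
For a given $\psi$ we must factor $1/(1+\psi)$ as $|\hat a|^2$, with $a$ of the special form \eqref{eq:age}. The next theorem does so for a class containing every completely monotone kernel that is integrable at zero and vanishes at infinity.

\begin{thm}\label{thm:inverse}
Let $\Lambda\ge0$ and $G(t)=\int_t^\infty g(s)\,ds$. Assume that $g$ is zero, or positive and log-convex on $(0,\infty)$ with $\int_0^\infty\min(t,1)g(t)\,dt<\infty$. Then $\psi$ in \eqref{eq:symbol} is the characteristic exponent of a symmetric L\'evy process $Z$, and $\psi$ is equivalent to a regenerative mechanism. The age law is unique. It is the law of
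\[
A=\sup_{t\le\mathbf e}Z_t ,
\]
where $\mathbf e$ is an independent exponential time of mean one.
\end{thm}

By Theorem \ref{thm:equiv}(i), the optimal position under any such impact is a double average of forecasts,
\[
\pi^{imp}_t=\iint\E[\mu_{t-s+s'}\mid\G_{t-s}]\,a(ds)\,a(ds'),
\]
where $\G_t$ is the information at time $t$. For purely instantaneous impact the weights are exponential, as in G\^arleanu and Pedersen (2016).

The proof follows known lines in fluctuation theory. Identity \eqref{eq:ladder} is a lattice form of an identity of Vigon (2002). The monotonicity it yields is the analogue of a result of Szekli (1986) on waiting times in queues. Rogers (1983) described the Wiener-Hopf factors in the completely monotone case.

\begin{proof}
The function $g$ is convex and integrable at infinity, so it decreases to zero. Two integrations by parts give
\[
\psi(w)=\Lambda w^2+2\int_0^\infty(1-\cos wt)\,(-dg(t)).
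\]
This is the exponent of a symmetric L\'evy process. By the Wiener-Hopf factorization (Bertoin, 1996, Chapter VI), $Z_{\mathbf e}$ has the law of the sum of independent copies of the supremum and the infimum up to $\mathbf e$. By symmetry, $|\E\e^{-iwA}|^2=1/(1+\psi(w))$.

We show that the law of $A$ has the form \eqref{eq:age}. For $h>0$ put $g_n=g(nh)+\Lambda h^{-2}1_{\{n=1\}}$ and $\nu_n=g_n-g_{n+1}$, $n\ge1$. The sequence $(g_n)$ is log-convex. Let $Z^h$ jump by each of $\pm nh$ at rate $\nu_n$. Its exponent tends to $\psi$ as $h\to0$, by dominated convergence. Hence $Z^h\to Z$ in the Skorokhod space (Jacod and Shiryaev, 2003, VII.3.6), and $A^h=\sup_{t\le\mathbf e}Z^h_t$ converges in law to $A$.

Let $a_n=\PP(A^h=nh)$ and $f(s)=\sum_na_ns^n$. Since $A^h$ is a geometric sum of i.i.d.\ ladder heights, $1/f$ is a power series with summable coefficients. The factorization for $Z^h$ reads
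\[
\frac1{f(s)}=f(1/s)\Bigl(1+\sum_{n\ge1}\nu_n(2-s^n-s^{-n})\Bigr),\qquad|s|=1 .
\]
For $n\ge1$ the coefficient of $s^n$ on the right is $-c_n$, where $c_n=\sum_{m\ge0}a_m\nu_{n+m}$. As $f(1)=1$, we get $1/f(s)=1+\sum_nc_n(1-s^n)$. Thus for $|s|<1$,
\begin{equation}\label{eq:ladder}
\frac1{(1-s)f(s)}=\sum_{n\ge0}u_ns^n,\qquad u_n=1+\sum_{m\ge0}a_mg_{n+m+1}.
\end{equation}
Sums of log-convex sequences are log-convex, so $(u_n)$ is positive and log-convex. Kaluza (1928) proved that the reciprocal of such a series has nonpositive coefficients apart from the constant term. These coefficients are $a_n-a_{n-1}$, so $(a_n)$ is nonincreasing. Adding to $A^h$ an independent uniform variable on $[0,h]$ gives a concave distribution function on $(0,\infty)$. Concavity passes to the limit, which proves \eqref{eq:age}.

It remains to build the mechanism. Take the subordinator with drift $\bar\la$ and L\'evy tail $N$, which has mean one. Its closed range has a stationary version $\OO$ on $\R$. For this set, the distance from $0$ back to the last point has law $\bar\la\delta_0+N(s)\,ds$, and is independent of the earlier part of $\OO$ seen from that point (Taksar, 1980). With $\Y$ generated by $\OO\cap(-\infty,0)$, this is a regenerative mechanism with $\psi_a=\psi$. Theorem \ref{thm:equiv} gives the equivalence and the uniqueness of $a$.
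\end{proof}

\section{Several Stocks with Asynchronous Trading}\label{sec:multi}
When correlated stocks are frozen at different times, the agent uses the open ones to hedge the others. The one-stock correspondence then cannot be applied stock by stock. For Poisson trading times there is nevertheless an exact equivalence.

Let $\OO^1,\dots,\OO^d$ be independent Poisson processes with rates $\la_j>0$, and let $\Y$ be their strict past. Let $\Sigma$ be constant and positive definite, with the factor $R$ absorbed in it. For an independent signal $\mu\in L^2(\G)^d$, the value under freezes is
\[
J(\mu)=\sup\E[\pi\cdot\mu-\tfrac12\pi^\top\Sigma\pi].
\]
The supremum is over square-integrable $\pi^j=y^j\circ\Theta^j_*$ with $y^j$ measurable for $\Y\otimes\G$, where the shifts now act on the product space. For a positive diagonal matrix $\Lambda$, let
\[
J_\Lambda(\mu)=\sup\E[\pi\cdot\mu-\tfrac12\pi^\top\Sigma\pi-\tfrac12\dot\pi^\top\Lambda\dot\pi],
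\]
over mean-square differentiable $\pi\in L^2(\G)^d$. Let $K=(\Lambda^{-1}\Sigma)^{1/2}$ be the root with positive eigenvalues. It is the matrix of trading speeds of G\^arleanu and Pedersen (2016).

\begin{thm}\label{thm:multi}
There is exactly one positive diagonal matrix $\Lambda$ such that
\begin{equation}\label{eq:scale}
\bigl[(\Lambda^{-1}\Sigma)^{1/2}\bigr]_{jj}=\la_j,\qquad j=1,\dots,d .
\end{equation}
For this $\Lambda$ and every signal,
\[
J(\mu)=J_\Lambda(\mu)=\tfrac12\E[b^\top\Lambda^{-1}b],\qquad b=\int_0^\infty\e^{-K^\top s}\,\E[\mu_s\mid\G]\,ds .
\]
Put $P=\Lambda K$. It is optimal to buy the amount $(b-P\pi)_j/P_{jj}$ of stock $j$ whenever it can be traded. The conditional mean of the resulting position, given the signal, is optimal under impact.
\end{thm}

Read from left to right, \eqref{eq:scale} also shows that every diagonal instantaneous impact arises from Poisson trading times. Equation \eqref{eq:ric} below is a Riccati equation of the type known from systems with control-dependent noise (Kleinman, 1969).

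\begin{proof}
{\it Step 1: the matrix $\Lambda$.} For any $\Lambda$, the matrix $P=\Lambda K$ is the unique positive definite solution of $P\Lambda^{-1}P=\Sigma$. Condition \eqref{eq:scale} says that $\Lambda_{jj}=P_{jj}/\la_j$. So we must show that
\begin{equation}\label{eq:ric}
\Sigma=\sum_j\la_j\frac{Pe_je_j^\top P}{P_{jj}}
\end{equation}
has a unique positive definite solution. For $P\succeq0$, define $Q_j(P)$ by
\[
x^\top Q_j(P)x=\min_{t\in\R}\,(x+te_j)^\top P(x+te_j).
\]
These maps are monotone and positively homogeneous. With $L=\sum_j\la_j$, equation \eqref{eq:ric} reads $P=\mathcal T(P):=\bigl(\Sigma+\sum_j\la_jQ_j(P)\bigr)/L$.

Let $D_t$ be diagonal with entries $1_{\{\OO^j\cap[0,t]=\emptyset\}}$, and let $\bar P=\E\int_0^\infty D_t\Sigma D_t\,dt\succeq0$. Its entries are $\Sigma_{jj}/\la_j$ on the diagonal and $\Sigma_{jk}/(\la_j+\la_k)$ off it. Taking $t=-x_j$ in the definition of $Q_j$ gives $\mathcal T(\bar P)\preceq\bar P$. Hence $\mathcal T^n(0)$ increases to a fixed point $P\succeq\Sigma/L$.

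Let $P'$ be another solution, and let $c$ be the largest number with $cP'\preceq P$. If $c<1$, then $P\succeq\mathcal T(cP')=cP'+(1-c)\Sigma/L$, which contradicts maximality. So $P'\preceq P$, and by symmetry $P'=P$.

{\it Step 2: the impact problem.} Let $m\in L^2(\G)^d$ be differentiable. Then $m=\int_0^\infty\e^{-Ks}(\dot m+Km)_{-s}\,ds$, and so
\begin{equation}\label{eq:lin}
\E[m\cdot\mu]=\E[(\dot m+Km)\cdot b].
\end{equation}
By stationarity $\E[\dot m\cdot Pm]=0$. Since $K^\top\Lambda K=\Sigma$, the objective at $m$ equals $\E[z\cdot b-\frac12z^\top\Lambda z]$ with $z=\dot m+Km$. Its maximum is $\frac12\E[b^\top\Lambda^{-1}b]$, attained by $m=\int_0^\infty\e^{-Ks}\Lambda^{-1}b_{-s}\,ds$.

{\it Step 3: the upper bound under freezes.} On $\Y\otimes\G$, the map $\Theta^j_*$ preserves the probability and is independent of $A^j$. Hence $y^j\in L^2$ for any admissible $\pi$. We identify $\pi$ with its left limit, which is $\Y\otimes\G$-measurable, and put $v^j=\la_j(y^j-\pi^j)$. At a point $t$ of $\OO^j$, the position $\pi^j$ jumps by $v^j_t/\la_j$.

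Apply the Poisson compensation formula conditionally on the signal. It shows that $m=\E[\pi\mid\text{signal}]$ is differentiable, with $\dot m=\E[v\mid\text{signal}]$. By \eqref{eq:lin}, $\E[\pi\cdot\mu]=\E[z\cdot b]$, where now $z=v+K\pi$. The same formula, applied to the stationary process $\pi_t^\top P\pi_t$, gives
\[
\E[2v\cdot P\pi+v^\top\Lambda v]=0,\qquad\text{hence}\qquad\E[z^\top\Lambda z]=\E[\pi^\top\Sigma\pi].
\]
So the objective is again $\E[z\cdot b-\frac12z^\top\Lambda z]$, and $J\le J_\Lambda$. The bound is attained exactly when $z=\Lambda^{-1}b$, which is the stated trading rule. In that case $\dot m+Km=\Lambda^{-1}b$, so $m$ is optimal under impact.

{\it Step 4: a stationary position follows the rule.} Start the rule from zero at time $-s$, and let $p^s$ be the position just before time $0$. A trade in stock $j$ changes $\pi^\top P\pi$ by $\bigl(b_j^2-(P\pi)_j^2\bigr)/P_{jj}$. Thus along the way
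\[
\tfrac d{dt}\E[\pi_t^\top P\pi_t]=\E[b^\top\Lambda^{-1}b]-\E[\pi_t^\top\Sigma\pi_t],
\]
and second moments stay bounded. The difference of two solutions follows the rule with $b=0$, so it decays exponentially in $L^2$. Therefore $p^s$ converges in $L^2$ to some $p$ as $s\to\infty$.

Put $y^{s,j}=p^{s,j}+(b-Pp^s)_j/P_{jj}$, with limit $y^j$. On $\{A^j<s\}$ we have $p^{s,j}=y^{s-A^j,j}(\Theta^j_*\,\cdot)$. The independence noted in Step 3 allows us to pass to the limit, giving $p^j=y^j\circ\Theta^j_*$. So $p$ is admissible and follows the rule.
\end{proof}

\section{Examples}\label{sec:ex}
We keep the units $R\sigma^2=1$. Table \ref{tab} summarizes the one-stock cases.

\begin{table}[ht]
\begin{tabular}{|l|l|}\hline
Trading times & Equivalent impact\\ \hline
Poisson with rate $\la$ & instantaneous, $\Lambda=\la^{-2}$\\
Two-state chain & exponential kernel\\
Renewal, mixture of two exponentials & instantaneous plus exponential kernel\\
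A fractal set of dimension $(1-\beta)/2$ & kernel proportional to $t^{-\beta}$\\ \hline
\end{tabular}
\medskip
\caption{Freezes and their impact models.}\label{tab}
\end{table}

\subsection{Exponential Resilience}
For the two-state chain put $\kappa=\la_{01}+\la_{10}$. Then $\bar\la=\la_{10}/\kappa$ and $p(t)=\bar\la+(1-\bar\la)\e^{-\kappa t}$, so \eqref{eq:kernel} gives
\[
G(t)=G_0\,\e^{-\kappa t},\qquad G_0=\frac{\bar\la^{-2}-1}{2\kappa}.
\]
Every Obizhaeva-Wang kernel occurs exactly once, with $\bar\la=(1+2\kappa G_0)^{-1/2}$. The base case of Ludkovski and Min (2010) is $\la_{01}=0.1$, $\la_{10}=2$. It gives $G_0=0.0244$ and an impact half-life of four months.

Suppose that forecasts of $\mu$ revert to the mean at rate $z$. Then $\E\tilde\mu^2=(\E\mu)^2+\hat a(z)^2\operatorname{Var}\mu$. In the base case $\hat a(z)^2$ is $0.969$ for $z=1$ and $0.920$ for $z=12$, and it tends to $0.907$. A market that is closed $4.8\%$ of the time thus loses up to $9.3\%$ of the gains from timing.

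If we add an instantaneous cost $\Lambda>0$, then $1+\psi=\Lambda(w^2+p_1^2)(w^2+p_2^2)/(w^2+\kappa^2)$ for some $0<p_1<\kappa<p_2$. Hence
\[
\hat a(z)=\frac{z+\kappa}{\sqrt\Lambda\,(z+p_1)(z+p_2)} .
\]
The trading times form a renewal process whose waiting times mix two exponential laws, with rates $p_1$ and $p_2$.

\subsection{Power-Law Impact}
Let $G(t)=ct^{-\beta}$ with $0<\beta<1$. Then $\psi(w)=C|w|^{1+\beta}$ for some $C>0$, and $Z$ is symmetric stable. The formula of Baxter and Donsker (1957),
\[
-\log\hat a(z)=\frac1\pi\int_0^\infty\frac{z\log(1+\psi(w))}{z^2+w^2}\,dw ,
\]
gives $\Phi(z)\sim C^{-1/2}z^{(1-\beta)/2}$ as $z\to\infty$. The range of a subordinator has Hausdorff dimension $\liminf_{z\to\infty}\log\Phi(z)/\log z$ (Bertoin, 1996, Chapter III). The trading times therefore have dimension $(1-\beta)/2$. For square-root decay this is $1/4$.

\subsection{Equally Correlated Stocks}
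Let $\Sigma$ have unit diagonal and correlation $\varrho\in(0,1)$, and let $\la_j=\la$. Then \eqref{eq:scale} gives $\Lambda=\Lambda_0I$ with
\[
\Lambda_0=\frac1{\la^2}\left(\frac{\sqrt{1+(d-1)\varrho}+(d-1)\sqrt{1-\varrho}}d\right)^2 .
\]
As $d\to\infty$ this tends to $(1-\varrho)/\la^2$, so only idiosyncratic variance contributes to impact. Exposure to the common factor adjusts at a speed asymptotic to $\la\sqrt{d\varrho/(1-\varrho)}$. This grows like $\sqrt d$, although trading opportunities arrive at rate $d\la$.

\section{Conclusion}\label{sec:concl}
Fast freezes act on a HARA investor through a single stationary mean-variance problem. For one stock with constant volatility, no position limits and freezes independent of returns, this is a problem of linear price impact exactly when the freezes are regenerative. Instantaneous, exponential and power-law impact all arise in this way, so results on values and average positions can be carried from one literature to the other.

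The correspondence has limits. The size of the equivalent impact is proportional to the investor's risk aversion, although its shape is not. The equivalence is proved for the mean-variance criterion, and we have not treated utility maximization under price impact. Price jumps at the start of a freeze are not covered. For correlated stocks with asynchronous non-Poisson freezes, Theorem \ref{thm:hom} applies, but we have no closed form for \eqref{eq:cell}.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Abi Jaber, E., Neuman, E. and Tuschmann, S. (2024). Optimal portfolio choice with cross-impact propagators. Preprint.

Ang, A., Papanikolaou, D. and Westerfield, M. (2014). Portfolio choice with illiquid assets. \emph{Management Sci.} 60.

Auclert, A., Rigato, R., Rognlie, M. and Straub, L. (2024). New pricing models, same old Phillips curves? \emph{Quart. J. Econ.} 139.

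B\"auerle, N. and Rieder, U. (2004). Portfolio optimization with Markov-modulated stock prices and interest rates. \emph{IEEE Trans. Automat. Control} 49.

Baxter, G. and Donsker, M. (1957). On the distribution of the supremum functional for processes with stationary independent increments. \emph{Trans. Amer. Math. Soc.} 85.

Bertoin, J. (1996). \emph{L\'evy Processes}. Cambridge University Press.

Bouchaud, J.-P., Gefen, Y., Potters, M. and Wyart, M. (2004). Fluctuations and response in financial markets. \emph{Quant. Finance} 4.

Calvo, G. (1983). Staggered prices in a utility-maximizing framework. \emph{J. Monetary Econ.} 12.

Diesinger, P., Kraft, H. and Seifried, F. (2010). Asset allocation and liquidity breakdowns: what if your broker does not answer the phone? \emph{Finance Stoch.} 14.

Duren, P. (1970). \emph{Theory of $H^p$ Spaces}. Academic Press.

Gang, T. U. and Choi, J. H. (2024). Unified asymptotics for investment under illiquidity: transaction costs and search frictions. arXiv:2407.13547.

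G\^arleanu, N. and Pedersen, L. H. (2016). Dynamic portfolio choice with frictions. \emph{J. Econ. Theory} 165.

Gassiat, P., Gozzi, F. and Pham, H. (2014). Investment/consumption problem in illiquid markets with regime-switching. \emph{SIAM J. Control Optim.} 52.

Gatheral, J. (2010). No-dynamic-arbitrage and market impact. \emph{Quant. Finance} 10.

Gripenberg, G., Londen, S.-O. and Staffans, O. (1990). \emph{Volterra Integral and Functional Equations}. Cambridge University Press.

Jacod, J. and Shiryaev, A. N. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.

Kaluza, T. (1928). \"Uber die Koeffizienten reziproker Potenzreihen. \emph{Math. Z.} 28.

Kleinman, D. (1969). Optimal stationary control of linear systems with control-dependent noise. \emph{IEEE Trans. Automat. Control} 14.

Ludkovski, M. and Min, H. (2010). Illiquidity effects in optimal consumption-investment problems. arXiv:1004.1489.

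Ludkovski, M. and Shen, Q. (2013). European option pricing with liquidity shocks. \emph{Int. J. Theor. Appl. Finance} 16.

Merton, R. C. (1971). Optimum consumption and portfolio rules in a continuous-time model. \emph{J. Econ. Theory} 3.

Obizhaeva, A. and Wang, J. (2013). Optimal trading strategy and supply/demand dynamics. \emph{J. Financial Markets} 16.

Radner, R. (1962). Team decision problems. \emph{Ann. Math. Statist.} 33.

Rogers, L. C. G. (1983). Wiener-Hopf factorization of diffusions and L\'evy processes. \emph{Proc. London Math. Soc.} 47.

Rogers, L. C. G. and Zane, O. (2002). A simple model of liquidity effects. In \emph{Advances in Finance and Stochastics}. Springer.

Rotemberg, J. (1987). The New Keynesian microfoundations. \emph{NBER Macroeconomics Annual} 2.

Szekli, R. (1986). On the concavity of the waiting-time distribution in some GI/G/1 queues. \emph{J. Appl. Probab.} 23.

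Taksar, M. (1980). Regenerative sets on real line. In \emph{S\'eminaire de Probabilit\'es XIV}. Springer.

Vigon, V. (2002). Votre L\'evy rampe-t-il? \emph{J. London Math. Soc.} 65.

Whittle, P. (1963). \emph{Prediction and Regulation by Linear Least-Square Methods}. English Universities Press.
\par}

\appendix
\section*{Proof of Theorem \ref{thm:hom}}
\begin{proof}
The maximum in \eqref{eq:cell} exists, because a continuous concave functional is maximized over a closed bounded convex subset of $L^2$. Also $0\le H\le\bar\mu$. Fix a horizon $T$. We begin with two observations.

First, $\sup_{0\le t\le T}(t-t^j)\to0$ in probability. Indeed, if this supremum exceeds $2h$, then $t-t^j>h$ on a subinterval of $[-h,T]$ of length $h$. By stationarity and Markov's inequality, this has probability at most $(1+T/h)\,\PP(A^j>h/\eps)$.

Second, call a positive It\^o process with a fixed initial value \emph{tame} if the drift and volatility of its logarithm are bounded, uniformly in $\eps$ and in the strategy. Conditionally on the environment, $W$ is still a Brownian motion. So the conditional moments of the supremum over $[0,T]$ of a tame process, and of its reciprocal, have deterministic bounds. The conditional moments of its modulus of continuity at scale $h$ tend to zero with $h$, uniformly. Each $S^j$ is tame. An admissible wealth is bounded above by a tame process, namely the wealth with the same proportions and no consumption.

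{\it Step 1: conditioning on the last trade.} Let $Z$ be tame and adapted. Let $\xi$ be a bounded variable on the environment with $\E[\xi\mid\HH^j]=0$. We claim that
\begin{equation}\label{eq:star}
\E\int_0^TZ_t\phi^j_t\,\xi_{t/\eps}\,dt\to0,\quad\text{uniformly over admissible strategies.}
\end{equation}
For an order process $\zeta$, stationarity and the substitution $s=t-\eps A^j$ give
\begin{equation}\label{eq:shift}
\E\int_\R\zeta_{t^j}\,\xi_{t/\eps}\,dt=\int_\R\E\bigl[\zeta(s,W,\Theta^j_*\omega)\,\xi\bigr]\,ds=0 ,
\end{equation}
provided that $\E\int|\zeta_{t^j}|\,dt<\infty$. Take $\zeta_s=Z_sh^j_sS^j_s1_{\{0\le s\le T\}}$.

For $t\le T$, both $\zeta_{t^j}$ and $\phi^j_t$ vanish if $t^j<0$. Otherwise $\zeta_{t^j}=Z_t\phi^j_t\,(ZS^j)_{t^j}/(ZS^j)_t$. The two observations give $\E\int_0^T|\zeta_{t^j}-Z_t\phi^j_t|\,dt\to0$ uniformly.

For $t>T$, the value $\zeta_{t^j}$ vanishes unless $0\le t^j\le T$. In that case the holding is constant on $[t^j,t]$, so admissibility and continuity give $0\le\zeta_{t^j}\le\sup_{[0,T]}ZX$. The same substitution shows that $\E\int_\R1_{\{0\le t^j\le T\}}\,dt=T$, and the part of this integral over $[0,T]$ tends to $T$. Conditioning on the environment, we get $\E\int_T^\infty|\zeta_{t^j}|\,dt\to0$ uniformly. Now \eqref{eq:shift} yields \eqref{eq:star}.

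{\it Step 2: a budget inequality.} Write $|\pi|=\sum_j\pi^j$. Let $H_n$ be the maximum of
\[
\E\bigl[\pi\cdot\mu-\tfrac R2\pi^\top\Sigma\pi-\tfrac n2((|\pi|-1)^+)^2\bigr]
\]
over $\HH^j$-measurable $\pi^j\in[0,1]$. Then $H_n\ge H$. Weak limit points of the maximizers are feasible in \eqref{eq:cell}, whose objective is weakly upper semicontinuous. Hence $H_n\downarrow H$.

Fix $n$ with $q(H_n)>0$, and a maximizer $\pi$. Define the bounded variables
\[
m=n(|\pi|-1)^+,\qquad\xi^j=(\mu-R\Sigma\pi)^j-m,\qquad\bar\xi^j=\E[\xi^j\mid\HH^j].
\]
Varying $\pi^j$ towards $1_{\{\bar\xi^j>0\}}$ gives $\E(\bar\xi^j)^+\le\E[\pi^j\xi^j]$. Therefore
\begin{equation}\label{eq:k}
\E\Bigl[m+\sum_j(\bar\xi^j)^+\Bigr]\le\E\bigl[\pi\cdot\mu-R\pi^\top\Sigma\pi-m^2/n\bigr]\le k:=H_n-\tfrac R2\E[\pi^\top\Sigma\pi].
\end{equation}
Define the tame process $Z$ by $Z_0=1$ and $dZ_t=-Z_t\bigl((r+k)\,dt+R(\pi^\top\sigma)_{t/\eps}\,dW_t\bigr)$. For an admissible strategy, the drift of $ZX$ is
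\[
Z\bigl[-c-kX+\phi\cdot(\mu-R\Sigma\pi)\bigr]\le Z\Bigl[-c+(m-k)X+\sum_j\phi^j\xi^j\Bigr].
\]
By \eqref{eq:star} we may replace $\xi^j$ by $\bar\xi^j$ at a cost $o(1)$, and $\phi^j\bar\xi^j\le X(\bar\xi^j)^+$. Thus
\[
\E\int_0^TZ_tc_t\,dt\le x+\E\int_0^TZ_tX_t\,\eta_{t/\eps}\,dt+o(1),\qquad\eta=m+\sum_j(\bar\xi^j)^+-k .
\]
Here $\E\eta\le0$ by \eqref{eq:k}. By the ergodic theorem, $I_t=\int_0^t(\eta_{s/\eps}-\E\eta)\,ds$ tends to zero uniformly on $[0,T]$, almost surely and boundedly. Given the environment, $\e^{-Ct}Z_tX_t$ is a supermartingale for some constant $C$. So $t\mapsto\E[Z_tX_t\mid\omega]$ has uniformly bounded variation on $[0,T]$, and integration by parts gives $\E\int_0^TZX\,dI\to0$. We conclude that
\begin{equation}\label{eq:budget}
\E\int_0^TZ_tc_t\,dt\le x+o(1),\quad\text{uniformly over admissible strategies.}
\end{equation}

{\it Step 3: the upper bound.} Let $\tilde u(y)=\sup_{c>0}(u(c)-cy)$. Given the environment, $Z_t$ is lognormal, and a direct computation gives
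\[
\E[\tilde u(yZ_t)\mid\omega]=\tilde u\Bigl(y\exp\Bigl\{-(r+k)t-\tfrac R2\int_0^t(\pi^\top\Sigma\pi)_{s/\eps}\,ds\Bigr\}\Bigr).
\]
This tends boundedly to $\tilde u(y\e^{-(r+H_n)t})$. On $[0,T]$ we use \eqref{eq:budget}. After $T$ we use $\E\int_0^\infty\e^{-(r+\bar\mu)t}c_t\,dt\le x$, which holds because $\phi\cdot\mu\le\bar\mu X$. For all $y,y'>0$ we obtain
\begin{align*}
\limsup_{\eps\to0}V^\eps(x)\le{}&xy+\int_0^T\e^{-\rho t}\tilde u\bigl(y\e^{(\rho-r-H_n)t}\bigr)\,dt\\
&+xy'+\int_T^\infty\e^{-\rho t}\tilde u\bigl(y'\e^{(\rho-r-\bar\mu)t}\bigr)\,dt .
\end{align*}
The last integral converges because $q(\bar\mu)>0$. Let $T\to\infty$ and then $y'\to0$. With $y=(q(H_n)x)^{-R}$, the right side becomes $\hat V(x;H_n)$. Letting $n\to\infty$ gives $\limsup V^\eps(x)\le\hat V(x;H)$.

{\it Step 4: the lower bound.} Fix $\delta\in(0,1)$. Let $\pi$ now be $1-\delta$ times a maximizer of \eqref{eq:cell}, and write $\pi^j=y^j\circ\Theta^j_*$ with $0\le y^j\le1$. Its objective $H'$ lies in $[(1-\delta)H,H]$ by concavity. Put $q=q(H')$, and define the tame process
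\[
d\tilde X_t/\tilde X_t=\bigl(r-q+(\pi\cdot\mu)_{t/\eps}\bigr)\,dt+(\pi^\top\sigma)_{t/\eps}\,dW_t,\qquad\tilde X_0=x .
\]
Consider the orders $h^j_t=y^j_{t/\eps}\tilde X_t/S^j_t$, $t\ge0$, with consumption $q\tilde X$ and wealth $X$. Then
\[
\phi^j_t=\pi^j_{t/\eps}\tilde X_t\,\Pi^j_t\,1_{\{t^j\ge0\}},\qquad\Pi^j_t=\frac{(S^j/\tilde X)_t}{(S^j/\tilde X)_{t^j\vee0}} .
\]
By the two observations, $\sup_{[0,T]}|\Pi^j-1|\to0$ in probability and $\E\int_0^T|\phi_t-\pi_{t/\eps}\tilde X_t|^2dt\to0$. Since
\[
X_t-\tilde X_t=\int_0^t\e^{r(t-s)}(\phi_s-\pi_{s/\eps}\tilde X_s)\cdot(\mu_{s/\eps}\,ds+\sigma_{s/\eps}\,dW_s),
\]
we also have $\sup_{[0,T]}|X-\tilde X|\to0$ in $L^2$. Hence the stopping time
\[
\tau=T\wedge\inf\bigl\{t:\ X_t<(1-\tfrac\delta4)\tilde X_t\ \text{ or }\ \max_j\Pi^j_t>1+\tfrac\delta4\bigr\}
\]
equals $T$ with probability tending to one. For almost every $t<\tau$, cash is at least
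\[
\bigl[1-\tfrac\delta4-(1-\delta)(1+\tfrac\delta4)\bigr]\tilde X_t\ge\tfrac\delta2\tilde X_t .
\]

After $\tau$, set all orders to zero, so that each stock is sold at its next opportunity. The bound on cash still holds immediately after $\tau$, for two reasons. We have $\Pi^j_\tau\le1+\delta/4$, since $\Pi^j$ either equals one at $\tau$ or is continuous there. And the proportions $\pi^j$ of the stocks still held are constant on an interval starting at $\tau$, so their sum is at most $1-\delta$. Sales only add cash. The agent can therefore follow the riskless Merton consumption plan with capital $\delta\tilde X_\tau/2$. This strategy is admissible, so
\[
V^\eps(x)\ge\E\Bigl[\int_0^\tau\e^{-\rho t}u(q\tilde X_t)\,dt+\e^{-\rho\tau}\hat V\bigl(\tfrac\delta2\tilde X_\tau;0\bigr)\Bigr].
\]

Because $\tilde X$ is tame, replacing $\tau$ by $T$ changes the right side by $o(1)$. For any constant $C>0$,
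\[
\E[u(C\tilde X_t)\mid\omega]=u\Bigl(Cx\exp\Bigl\{(r-q)t+\int_0^t\bigl(\pi\cdot\mu-\tfrac R2\pi^\top\Sigma\pi\bigr)_{s/\eps}ds\Bigr\}\Bigr),
\]
which tends boundedly to $u(Cx\e^{(r+H'-q)t})$. As $T\to\infty$, the limit of the terminal term vanishes: it is $O(\e^{-qT})$ if $\gamma\ne0$ and $O(T\e^{-\rho T})$ if $\gamma=0$. Therefore $\liminf V^\eps(x)\ge\hat V(x;H')$. Letting $\delta\to0$ completes the proof.
\end{proof}

\end{document}
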